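# One Exact Switch: A Short Proof of the Feasibility Theorem for Evolvability ES

Claude

*Autonomous unpublished manuscript*

**Abstract.** To show that highly evolvable neural networks exist, Gajewski, Clune, Stanley and Lehman stated a theorem: any two continuous functions can be stored in one ReLU network so that a random mutation selects between them. This paper gives a short, complete proof. The network stores one function and the difference of the two, and a single unit switches the difference off exactly. No indicator subnetwork, gating layer or chain of tolerances is needed, and three hidden layers suffice in place of five. The printed statement omits a bound on the mutations, which its proof sketch uses, and we show that it is false without a restriction of this kind. With the bound restored, we obtain the original probabilities in the original order of quantifiers. The same probabilities hold for small Gaussian mutations.

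## 1 Introduction

An algorithm that searches for evolvable genomes can succeed only if such genomes exist. Evolvability ES [2] searches for a neural network whose random mutants behave in very different ways. Its authors support this goal with an existence theorem [2, section S6]: for any two continuous policies, some network has a guaranteed share of mutants close to each.

Their argument is a proof sketch. It builds a subnetwork for each policy and amplifies the mutation of one weight. A third subnetwork turns that signal into two approximate indicators, which drive two gates. The errors of these parts must then be balanced against one another.

The idea of this paper is that the switch can be exact. A ReLU unit with negative input outputs exactly zero, and a mutated weight has no effect when its source is zero. We therefore write $h=g+(h-g)$ and let one unit inhibit all the units that compute $h-g$. Either the inhibitor is silent or its targets are. In each case what remains is a small perturbation of a network fixed in advance, and continuity finishes the proof.

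The theorem cannot be proved word for word, because it allows every mutation distribution, and in that generality it is false (supplemental section S1). We prove it for the bounded mutations that the sketch considers. The statement also leaves some doubt about which weights mutate, so we treat three readings. Under two of them, including the one given by its notation, no further hypothesis is needed. Under the third, a further hypothesis is unavoidable (supplemental section S2), and the same proof works once it is added.

## 2 Background

### 2.1 ReLU Networks and Mutations

Write $\rho(s)=\max(s,0)$, and let $\|\cdot\|$ be the supremum norm on $[0,1]^n$. A network with five hidden layers computes
$$y^0=x,\qquad y^k=\rho(W^ky^{k-1}+b^k)\quad(1\le k\le5),\qquad f(x)=c\cdot y^5+b^6 .$$
We call $c$ the *readout*, and the affine input of a unit its *preactivation*. A *mutation* adds a real number, its *component*, to each mutable parameter. The mutated network is written $\tilde f$. We consider three models.

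- **Dense.** Consecutive layers are fully connected. Every entry of $W^1,\dots,W^5$ mutates, including the zeros, and the readout is fixed. This matches the notation $f(x;\widetilde W^1,\dots,\widetilde W^5)$ of [2].
- **Sparse.** The designer may omit edges. Every weight that is present mutates, including the readout.
- **Total.** Consecutive layers are fully connected, and every weight mutates, including the readout.

All results below hold whether or not the biases mutate.

The only cited result we use is the classical one on which the sketch in [2] also rests.

**Universal approximation** [3]. *For every continuous $\varphi:[0,1]^n\to\mathbb R$ and every $\epsilon>0$, some finite sum $\sum_i c_i\rho(a_i\cdot x+b_i)$ is at distance less than $\epsilon$ from $\varphi$.*

### 2.2 The Feasibility Theorem

Given continuous $g,h:[0,1]^n\to\mathbb R$ and $\epsilon>0$, the theorem of [2] asserts that there is a $\delta_2>0$ with the following property. For each $\delta_1\in(0,\delta_2)$, some ReLU network with five hidden layers satisfies
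$$\Pr\big[\|\tilde f-g\|<\epsilon\big]\ge F(\delta_2)-F(\delta_1),\qquad \Pr\big[\|\tilde f-h\|<\epsilon\big]\ge F(-\delta_1)-F(-\delta_2) \tag{1}$$
whenever the components are i.i.d. with distribution function $F$.

The sketch chooses $\delta_2$ so that its subnetworks tolerate small mutations, and then computes probabilities from one weight alone. It thus takes for granted that all the other components are small. We make this explicit by requiring the distribution to be supported in $[-\delta_2,\delta_2]$.

### 2.3 Switches and Rescaling

Two devices below come from [2]: amplifying the mutation of a zero weight by a unit with a large bias, and silencing a ReLU unit by a large negative input. The rescaling in the last step of our proof is standard; Dinh et al. [1] use it to change a network's sensitivity to its parameters.

The closest later work is by Meyerson, Qiu and Miikkulainen [4], who use switches in the genome to approximate arbitrary distributions of offspring. Their neural constructions use sigmoid units with crossover or single-point mutation, whereas here all weights mutate at once. In a different setting, Zombori et al. [5] use roundoff error to hide a backdoor in a network. We know of no proof of the feasibility theorem beyond the sketch in [2].

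## 3 Approach: One Exact Switch

### 3.1 Formal Description

**Theorem 1.** *Let $g,h:[0,1]^n\to\mathbb R$ be continuous and let $\epsilon>0$. There are $\delta_0,C>0$ such that for all $0<\delta_1<\delta_2\le\delta_0$, in both the dense and the sparse model, there is a ReLU network with five hidden layers and a distinguished weight with the following property. If all components of a mutation lie in $[-\delta_2,\delta_2]$, and $t$ is the component at the distinguished weight, then*
$$t\ge\delta_1\ \Longrightarrow\ \|\tilde f-g\|<\epsilon,\qquad\qquad t\le-\delta_1\ \Longrightarrow\ \|\tilde f-h\|<\epsilon. \tag{2}$$
*In particular, (1) holds for every distribution supported in $[-\delta_2,\delta_2]$. The same is true in the total model whenever $\delta_1\ge C\delta_2^2$.*

Taking $\delta_2=\delta_0$ gives the order of quantifiers in [2]. The bounds (1) follow from (2) because their right-hand sides are the probabilities of $\delta_1<t\le\delta_2$ and $-\delta_2<t\le-\delta_1$.

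### 3.2 Proof of Feasibility

**Two fixed networks.** By universal approximation, choose units $z_i=\rho(a_i\cdot x+b_i)$ and coefficients $c_i$, indexed by disjoint finite sets $I$ and $J$, such that
$$\Big\|\sum_{i\in I}c_iz_i-g\Big\|<\frac\epsilon2,\qquad \Big\|\sum_{i\in J}c_iz_i-(h-g)\Big\|<\frac\epsilon2 .$$
Let $H$ be the network whose first four layers copy $x$ (identity matrices and zero biases), whose fifth layer consists of all the $z_i$, and whose readout is $c$. Let $G$ be $H$ with the units of $J$ deleted. Then $\|G-g\|<\epsilon$ and $\|H-h\|<\epsilon$.

By uniform continuity, there is an $r\in(0,1]$ such that both inequalities survive every *$r$-change*, meaning a change of each parameter by at most $r$. Let $A$ bound $1$ plus the sum of the absolute preactivations of $H$, over all inputs and all $r$-changes. Set $\delta_0=r/2$.

**The switch.** Put $B=A\delta_2/\delta_1$, and add two units to $H$:

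- a unit $K$ in layer 3, with bias $3B$;
- a unit $S$ in layer 4, with weight $-2/\delta_2$ to each unit of $J$.

All other new parameters are zero. The distinguished weight is the one from $K$ to $S$. After mutation, at any input,
$$K=\rho(3B+e),\qquad S=\rho(tK+e'),\qquad |e|,|e'|\le A\delta_2=B\delta_1 .$$
Since $\delta_1<\delta_2\le\frac12$, we have $2B\le K\le4B$ and $S\le 4B$.

- If $t\le-\delta_1$, then $tK+e'<0$, so $S=0$.
- If $t\ge\delta_1$, then $S\ge B\delta_1=A\delta_2$. Its mutated weights to $J$ are at most $-1/\delta_2$, so it lowers every preactivation in $J$ by at least $A$.

Call the remaining edges out of $K$ and $S$ *stray*. In the sparse model, omit them. In the first case $\tilde f$ is then an $r$-change of $H$. In the second, all units of $J$ output zero, so $\tilde f$ is an $r$-change of $G$. This proves (2) in the sparse model.

**Stray edges.** Each unit of $H$ receives at most one stray edge. Suppose each such edge contributes at most $r/2$ in absolute value. At any fixed $x$, count this contribution as part of the receiving unit's bias. The parameters of $H$ have then changed by at most $\delta_2+r/2\le r$, so the preceding argument still applies at $x$.

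A stray edge contributes at most $4B\delta_2=4A\delta_2^2/\delta_1$. This settles the total model, with $C=8A/r$.

In the dense model, run the units of $H$ in layers 4 and 5 at $\lambda=4B>1$ times their values. That is, multiply by $\lambda$ the identity weights into layer 4, the weights out of $S$, and the biases of layer 5, and divide the readout by $\lambda$. Since $\rho(\lambda s)=\lambda\rho(s)$, a mutation of this network acts as a mutation of the unscaled one in which each component is either unchanged or divided by $\lambda$. The component $t$ is unchanged, and those on stray edges are divided. Each stray edge therefore contributes at most $4B\delta_2/\lambda=\delta_2\le r/2$. $\blacksquare$

### 3.3 Gaussian Mutations

Evolvability ES uses Gaussian mutations, which are unbounded. A union bound covers them with no loss in (1).

**Corollary 2.** *Let $0<\delta_1<\delta_2$, and take a network given by Theorem 1 for the pair $(\delta_1,2\delta_2)$. Let $N$ be its number of mutable parameters. Then (1) holds whenever a component $\xi$ satisfies*
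$$N\Pr[|\xi|>2\delta_2]\le\min\{1-F(\delta_2),\,F(-\delta_2)\}.$$
*This includes every centered Gaussian with variance $\sigma^2\le\delta_2^2/\ln(2N)$.*

*Proof.* Put $q=\Pr[|\xi|>2\delta_2]$. By (2), the two probabilities in (1) are at least $1-F(\delta_1)-Nq$ and $F(-\delta_1)-Nq$. This gives the first claim. For $s\ge\delta_2$, the Gaussian density at $s+\delta_2$ is at most $e^{-\delta_2^2/\sigma^2}\le1/(2N)$ times the density at $s$. Integrating gives $Nq\le1-F(\delta_2)=F(-\delta_2)$. $\blacksquare$

## 4 Discussion and Conclusion

The proof uses one appeal to continuity and two added units. Because the switch is exact, its signal never has to be normalized to an indicator, and it contributes no approximation error. Because the policies are summed only at the readout, they may take either sign. The first two layers serve only to match the depth stated in [2]. Deleting them gives Theorem 1 with three hidden layers, a saving of the kind anticipated there.

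One quantitative question remains. In the total model, switching is possible for $\delta_1\ge C\delta_2^2$, while section S2 shows that it can be impossible for $\delta_1$ of order $\delta_2^7$. We do not know the sharp exponent.

## Supplemental Information

The next two sections show that neither restriction in Theorem 1 can simply be deleted. The proof of Theorem 1 does not use them.

## S1 Unrestricted Distributions

**Proposition S1.** *Let $n=2$, $g(x)=x_1+x_2$ and $\epsilon=1/4$. In each of the three models, for every network and all $0<\delta_1<\delta_2$, some distribution violates the first bound in (1).*

*Proof.* Let $N\ge2$ bound the number of mutable parameters. Let each component equal $\delta_2$ with probability $p=N^{-2}$, and $-T$ otherwise. Choose $T>0$ so large that any first-layer unit with an incoming weight mutated by $-T$ vanishes on $[\frac12,1]^2$.

Suppose at most one component equals $\delta_2$. A first-layer unit that is nonconstant on this square must then have a single incoming edge, carrying that component. So $\tilde f$ depends there on at most one coordinate. Since $g$ varies by $1/2$ along the other coordinate, $\|\tilde f-g\|\ge1/4$. Hence
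$$\Pr\big[\|\tilde f-g\|<\epsilon\big]\le\binom N2p^2<p=F(\delta_2)-F(\delta_1).\qquad\blacksquare$$

## S2 Small Thresholds in the Total Model

**Proposition S2.** *Let $n=2$, $g(x)=x_1$, $h(x)=x_2+2$ and $\epsilon=1/100$. Given any $\delta_2>0$, put $\eta=\min(1,\delta_2/4)$ and $\delta_1=\eta^7/4$. In the total model, no network with five hidden layers satisfies (1) for the uniform distribution on $[-\delta_2,-\delta_1]\cup[\delta_1,\delta_2]$.*

*Proof.* Suppose some network does. We find one component whose sign decides between $g$ and $h$, and then cancel its effect using another weight. Regard the input as layer 0 and the output as layer 6.

**A deciding component.** The events in (1) are disjoint, and each has probability at least $1/2$. By continuity, every mutation in the support therefore satisfies $\|\tilde f-g\|\le\epsilon$ or $\|\tilde f-h\|\le\epsilon$. These conditions are closed and mutually exclusive.

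The support is a union of boxes, one for each pattern of signs. By connectedness, each box is entirely of type $g$ or entirely of type $h$. Both types occur, so some box $P$ of type $g$ and some box $P'$ of type $h$ differ in just one sign. This *deciding component* belongs to a unit $v$ in some layer $\ell+1$, where $0\le\ell\le5$. It mutates either the bias of $v$ or the weight to $v$ from a unit $u$ in layer $\ell$.

**Sizes of the layers.** Let $\theta_0\in P$ have all components equal to $\pm\delta_2/2$. For $1\le k\le6$, obtain $\theta_k\in P$ from $\theta_0$ by adding $\eta$ to every weight entering layers $1,\dots,k$. For $0\le k\le5$, let $y^k(x)$ be layer $k$ under $\theta_k$, and let $m_k(x)$ be the sum of its entries. For $1\le k\le5$, let $\hat y^k(x)$ be layer $k$ under $\theta_{k-1}$.

If $\hat y^k(x)=0$, the output under $\theta_{k-1}$ is a constant $\gamma_k$ independent of $x$, and so $|x_1-\gamma_k|\le\epsilon$. Removing these five intervals from $[\frac12,1]$ leaves an interval of length at least $(\frac12-10\epsilon)/6>\frac1{20}$. Thus there is a closed axis-parallel square $Q\subset[\frac12,1]^2$ of side $\frac1{20}$ on which no $\hat y^k$ vanishes.

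For $x\in Q$, each positive entry of $\hat y^k$ increases by $\eta m_{k-1}$ in $y^k$, so $m_k\ge\eta m_{k-1}$. Also $m_0\ge1$. The outputs under $\theta_5$ and $\theta_6$ differ by $\eta m_5$, so $\eta m_5\le2\epsilon<1$. Together these give
$$\eta^k\le m_k(x)\le\eta^{k-6}\qquad(x\in Q,\ 0\le k\le5). \tag{3}$$

**A second active unit.** We claim that some $x\in Q$ and some unit $u'$ of layer $\ell$ satisfy $y^\ell_{u'}(x)\ge\eta^\ell/2$, with $u'\ne u$ if the deciding component is a weight. For $\ell=0$ this is clear. For $\ell\ge1$ it suffices, by (3), to have $\hat y^\ell_{u'}(x)>0$. Since $\hat y^\ell$ does not vanish on $Q$, this can fail only if the deciding component is a weight and $u$ is the only unit ever positive in $\hat y^\ell$ on $Q$.

In that case, the intermediate value theorem gives two boundary points $x,x'$ of $Q$, opposite through its center, at which $\hat y^\ell_u$ takes the same value. The outputs at $x$ and $x'$ then agree under $\theta_{\ell-1}\in P$. They also agree under the point of $P'$ obtained by negating the deciding component, since this does not affect layer $\ell$. Hence $|x_1-x_1'|\le2\epsilon$ and $|x_2-x_2'|\le2\epsilon$. But one of these differences equals $\frac1{20}$. This proves the claim.

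**Cancellation.** Fix such $x$ and $u'$. In $\theta_\ell$, shrink the deciding component to absolute value $\delta_1$, which keeps the mutation in $P$. Now negate that component. By (3), the preactivation of $v$ at $x$ changes by at most
$$2\delta_1\max(1,m_\ell)\le2\delta_1\eta^{\ell-6}.$$
Cancel this change by adjusting the weight from $u'$ to $v$. The adjustment is at most $4\delta_1\eta^{-6}=\eta$ and starts from a component equal to $\pm\delta_2/2$, so the resulting mutation lies in $P'$.

A mutation in $P$ and a mutation in $P'$ now give the same output at $x$. Thus $|g(x)-h(x)|\le2\epsilon$, which contradicts $h-g\ge1$. $\blacksquare$
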